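# A Harnack inequality for monotone operators and error bounds from a derivative at one zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Harnack inequality that compares the growth of a maximal monotone operator on $\mathbb R^n$ near different zeros. It shows that a Lipschitzian or Hölderian local error bound at one zero holds, with the same exponent, at every relative interior point of the zero set. At a zero where a residual is Fréchet differentiable, a Lipschitzian bound holds exactly when the kernel of the derivative is tangent to the zero set. This one-point condition also bounds, on bounded sets, the distance to the affine hull of the zero set by a multiple of the square root of the residual. For analytic monotone variational inequalities over a polyhedron or the semidefinite cone, the condition at a strictly complementary solution gives the same bound for the distance to the solution set. The exponent is optimal. We also prove a local form of the Ferris–Pang theorem for $C^1$ monotone maps on arbitrary compact convex sets. These results answer, for monotone problems, a question of Sznajder and Gowda.

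**Key Words.** *Nondegenerate zero, maximal monotone operator, error bound, metric subregularity, variational inequality.*

**AMS subject classifications.** 90C33, 47H05, 49J53

## 1 Introduction

Error bounds estimate the distance to the solution set of a problem by a computable quantity. They underlie much of the sensitivity and convergence analysis in mathematical programming.

For monotone affine problems, a single solution can be responsible for an error bound on the whole feasible set. Mangasarian [11] showed that if a monotone linear complementarity problem has a nondegenerate (strictly complementary) solution, then the complementarity gap is an error bound. Ferris and Pang [4] extended this to monotone affine variational inequalities and proved the converse. Sznajder and Gowda [18] then identified nondegeneracy with the Fréchet differentiability of a suitable function at a zero. They ended their paper by asking whether error bounds can be obtained directly from differentiability, and whether the results of [4] can be reached in this way.

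The difficulty is that a derivative at $x^*$ describes a function only up to $o(\|x-x^*\|)$. When $x^*$ is not an isolated zero, this error can be much larger than the distance from $x$ to the zero set. In general, the derivative also carries no information about distant zeros.

The known first order criteria avoid this difficulty in various ways. For isolated zeros, there is the criterion of Levy and Rockafellar [9]. Polyhedral multifunctions always have local error bounds [14]. For Karush–Kuhn–Tucker systems, whose nonsmoothness is polyhedral, noncriticality of the multiplier is an exact criterion [7]. For differentiable convex inequalities, Li [10] imposes Abadie's condition throughout the solution set. For subdifferentials of convex functions, one can pass to quadratic growth [1] and compare different minimizers by convexity. Sufficient conditions for general multifunctions are given in [5].

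In this article we show that monotonicity alone removes the difficulty. Let $A$ be any maximal monotone operator on $\mathbb R^n$, with zero set $Z$. Our main result, Theorem 1, bounds $A$ from below throughout space by its size on one affine subspace normal to $Z$ at a relative interior point. It leads to the following conclusions.

- A local error bound at one zero implies one of the same order at every point of $\operatorname{ri}Z$ (Theorem 2).
- The zeros of the linearized problem are the same at all points of $\operatorname{ri}Z$. A Lipschitzian error bound holds there exactly when these zeros are parallel to $Z$ (Theorem 3). This extends the Levy–Rockafellar criterion to nonisolated zeros in $\operatorname{ri}Z$.
- If a residual $F$ is differentiable at one zero $x^*$ and $\ker F'(x^*)$ is tangent to $Z$, then a Lipschitzian bound holds at every point of $\operatorname{ri}Z$, and $\operatorname{dist}(x,\operatorname{aff}Z)^2\le c\|F(x)\|$ on bounded sets (Theorem 4).

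In Section 5, we replace $\operatorname{aff}Z$ by $Z$ for analytic problems over polyhedra and the semidefinite cone, when $x^*$ is strictly complementary. The exponent $1/2$ was found by Sturm [16] for strictly complementary linear semidefinite programs, whereas the exponents for general polynomial complementarity problems depend on degree and dimension [13]. In the same section we prove a local Ferris–Pang theorem for nonlinear maps on compact convex sets. Section 6 deals with linear convergence of fixed point iterations.

## 2 Preliminaries

For a closed convex set $K$, we write $\Pi_K$ for the Euclidean projection onto $K$, and $\mathcal T_K(x)$, $\mathcal N_K(x)$ for the tangent and normal cones. The dual of a cone $E$ is $E^*$. We use two standard facts. The cone $\mathcal T_K(x)$ is a subspace if and only if $x\in\operatorname{ri}K$, and it is then $\operatorname{span}(K-K)$. If $S\subseteq K$ is convex, then $\mathcal N_K$ is constant on $\operatorname{ri}S$ and is orthogonal there to $S-S$. The letter $c$ denotes a positive constant that may change from line to line.

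An operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in A(x)$ and $b\in A(y)$. It is *maximal* if it has no proper monotone extension. In that case its graph is closed and its zero set is closed and convex. By Minty's theorem, the resolvent $(I+A/\eta)^{-1}$ is then everywhere defined and nonexpansive for each $\eta>0$. The sum of maximal monotone operators $A$ and $B$ is maximal if $0\in\operatorname{int}(\operatorname{dom}A-\operatorname{dom}B)$. See [2] for these facts.

Throughout the paper,
$$A \text{ is maximal monotone and } Z:=A^{-1}(0)\ne\emptyset .$$
Let $L:=\operatorname{span}(Z-Z)$, and let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$. We write $\bar x$ for the projection of $x$ onto $\operatorname{aff}Z$, and put
$$d(x):=\|x-\bar x\|,\qquad R(x):=\inf\{\|a\|:a\in A(x)\},\qquad \Gamma(x):=\sup\{\langle b,x-y\rangle:b\in A(y)\}.$$
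Both $R$ and $\Gamma$ take values in $[0,\infty]$. The *depth* of $z\in\operatorname{ri}Z$ is
$$\rho(z):=\sup\{r: z+l\in Z\text{ for all } l\in L,\ \|l\|\le r\}\in(0,\infty],$$
and $1/\infty$ is read as $0$.

**Definition 1** *Let $p>0$. We say that $A$ has an error bound of order $p$ at $z\in Z$ if $\operatorname{dist}(x,Z)^p\le cR(x)$ for all $x$ near $z$. The bound is Lipschitzian if $p=1$.*

The case $p=1$ is also called metric subregularity. The zeros of the linearized problem at $z\in Z$ form the *null cone*
$$\mathcal C(z):=\{h:\ R(z+t_kh_k)=o(t_k)\ \text{ for some } t_k\downarrow0,\ h_k\to h\}.$$

To speak of differentiability, we replace the inclusion $0\in A(x)$ by an equation. Let
$$\delta(x):=\min\{\|x-y\|+\|a\|: a\in A(y)\}.$$

**Definition 2** *A function $F:\mathbb R^n\to\mathbb R^m$ is a residual for $A$ if, on each bounded set, $\|F\|\le c\,\delta$ and $\delta\le c\|F\|$. As in [18], a zero of $F$ is nondegenerate if $F$ is Fréchet differentiable there.*

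The zero set of a residual is $Z$. If $A$ is single valued and locally Lipschitzian, it is a residual for itself. The function $I-(I+A)^{-1}$ is always a residual.

**Proposition 1** *Let $F$ be a residual and $z\in Z$.*

*(a) $A$ has a Lipschitzian error bound at $z$ if and only if $\operatorname{dist}(x,Z)\le c\|F(x)\|$ near $z$.*

*(b) If $d^2\le cR$ on each bounded set, then $d^2\le c\|F\|$ on each bounded set.*

*(c) If $z$ is nondegenerate, then $\ker F'(z)=\mathcal C(z)$.*

**Proof.** We have $\delta\le R$. This gives the "if" part of (a) and the inclusion $\mathcal C(z)\subseteq\ker F'(z)$. A pair $(y,a)$ attaining $\delta(x)$ satisfies
$$\|x-y\|+R(y)\le\delta(x)\le\operatorname{dist}(x,Z).$$
Applying the assumed bounds at $y$ gives (b) and the rest of (a). Finally, if $F'(z)h=0$, then $\delta(z+th)=o(t)$, and the corresponding points $y$ show that $h\in\mathcal C(z)$. ∎

We also need the following well known property.

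**Proposition 2** *If $a\in A(x)$, $b\in A(y)$, and $\langle a-b,x-y\rangle=0$, then the segment joining $(x,a)$ and $(y,b)$ lies in the graph of $A$.*

**Proof.** Parametrize the segment by $(x_\theta,a_\theta)$. For $w\in A(u)$, the function $\theta\mapsto\langle a_\theta-w,x_\theta-u\rangle$ is affine and is nonnegative at both ends. The result follows by maximality. ∎

## 3 A Harnack inequality

We begin with two properties of $A$ on the normal slice $z+L^\perp$.

**Proposition 3** *Let $z\in\operatorname{ri}Z$.*

*(a) If $v\in L^\perp$ and $a\in A(z+v)$, then $\langle a,v\rangle\ge0$ and*
$$\|Pa\|\le\langle a,v\rangle/\rho(z).\tag{1}$$
*In particular, $\|a\|\le2\|Qa\|$ when $\|v\|\le\rho(z)$.*

*(b) For each $\eta>0$, there is a continuous map $v:L^\perp\to L^\perp$ with $v(0)=0$ such that, for each $w\in L^\perp$, some $a\in A(z+v(w))$ satisfies $Qa=\eta(w-v(w))$.*

**Proof.** If $l\in L$ and $\|l\|<\rho(z)$, then $0\in A(z+l)$, so $\langle a,v-l\rangle\ge0$. Maximizing over $l$ gives (1). Since $\langle a,v\rangle\le\|Qa\|\|v\|$, we have (a).

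The set $\operatorname{dom}A-(z+L^\perp)$ contains $(Z-z)+L^\perp$, which is a neighborhood of the origin. Hence $B:=A+\mathcal N_{z+L^\perp}$ is maximal monotone. The normal cone here is $L$ at each point of the slice. Thus $v(w):=(I+B/\eta)^{-1}(z+w)-z$ has the properties in (b). ∎

For $z\in\operatorname{ri}Z$ and $t>0$, let
$$m_z(t):=\inf\{R(z+v):v\in L^\perp,\ \|v\|=t\}.$$
Our main result is the following.

**Theorem 1** *Let $z\in\operatorname{ri}Z$ and $x\notin\operatorname{aff}Z$. Put $\lambda:=1+\|\bar x-z\|/\rho(z)$, and suppose that*
$$0<t\le\min\{\rho(z),\ d(x)/(2\lambda)\}.$$
*Then*
$$d(x)\,m_z(t)\le6\,\|x-z\|\,R(x)\qquad\text{and}\qquad d(x)\,m_z(t)\le4\,\Gamma(x).\tag{2}$$
*If moreover $\bar x\in\operatorname{ri}Z$, then, with $\kappa:=1+\|\bar x-z\|/\rho(\bar x)$,*
$$m_z(t)\le6\kappa\,R(x).\tag{3}$$

In particular, for any two points $z,z'\in\operatorname{ri}Z$, with $\lambda$ and $\kappa$ computed for $\bar x=z'$,
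$$m_z(t)\le6\kappa\,m_{z'}(2\lambda t)\qquad(0<t\le\rho(z)).$$
As in Harnack's inequality for positive harmonic functions, the constants depend only on the distance between the points and on their distances to the boundary.

**Proof.** We may assume that $m_z(t)>0$. Write $d:=d(x)$ and $e:=(x-\bar x)/d$. Fix $s$ with $0<s<m_z(t)/2$, and fix $\eta>0$. We first find a point of the slice, close to $z$, at which $A$ has a value with normal component close to $se$.

Apply Proposition 3(b) with $w=\theta se/\eta$, $0\le\theta\le1$. We obtain a continuous path $v_\theta$ in $L^\perp$ with $v_0=0$, and vectors $b_\theta\in A(z+v_\theta)$ with
$$Qb_\theta+\eta v_\theta=\theta se .$$
Since $\langle Qb_\theta,v_\theta\rangle\ge0$, we have $\|Qb_\theta\|\le s$. If $\|v_\theta\|=t$ for some $\theta$, Proposition 3(a) gives $\|b_\theta\|\le2s<m_z(t)$, which is impossible. Hence $v:=v_1$ and $b:=b_1$ satisfy
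$$\|v\|<t,\qquad Qb=se-\eta v,\qquad 0\le\langle b,v\rangle\le st .$$

Put $y:=z+v$, so that $x-y=de-v+(\bar x-z)$. By (1), $\langle b,\bar x-z\rangle\ge-(\lambda-1)\langle b,v\rangle$. Therefore
$$\langle b,x-y\rangle\ \ge\ d\langle b,e\rangle-\lambda\langle b,v\rangle\ \ge\ ds-\eta td-\lambda st\ \ge\ \tfrac12ds-\eta td .$$
The left side is at most $\Gamma(x)$. For any $a\in A(x)$, monotonicity shows that it is also at most
$$\langle a,x-y\rangle\le\langle a,x-z\rangle+\tfrac12d\,\|a\| .$$
Letting $\eta\downarrow0$ and then $s\uparrow m_z(t)/2$, we get the second inequality in (2), together with
$$d\,m_z(t)\le4\langle a,x-z\rangle+2d\,\|a\| .\tag{4}$$
Since $d\le\|x-z\|$, the first inequality in (2) follows.

If $\bar x\in\operatorname{ri}Z$, we may also apply (1) at $\bar x$. This gives
$$\langle a,x-z\rangle=\langle a,de\rangle+\langle a,\bar x-z\rangle\le\kappa\langle a,de\rangle\le\kappa d\,\|a\| .$$
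Then (4) yields $m_z(t)\le(4\kappa+2)\|a\|$, proving (3). ∎

**Theorem 2** *For $p>0$, the following are equivalent.*

*(a) $A$ has an error bound of order $p$ at some point of $Z$.*

*(b) For some $z\in\operatorname{ri}Z$, we have $\|v\|^p\le cR(z+v)$ for all small $v\in L^\perp$.*

*(c) $A$ has an error bound of order $p$ at every point of $\operatorname{ri}Z$.*

*When these hold, each bounded set has a constant $c$ such that, for $x$ in that set,*
$$d(x)^{p+1}\le c\,\min\{R(x),\Gamma(x)\},\tag{5}$$
$$\operatorname{dist}(x,Z)^p\le c\,\big(1+1/\rho(\bar x)\big)\,R(x)\qquad\text{whenever }\bar x\in\operatorname{ri}Z.\tag{6}$$

**Proof.** Clearly (c) implies (a). Since $\operatorname{ri}Z$ is dense in $Z$, and $\operatorname{dist}(z+v,Z)=\|v\|$ for $v\in L^\perp$, (a) implies (b).

Assume (b), so that $t^p\le c\,m_z(t)$ for $0<t\le t_0$, where we may take $t_0\le\rho(z)$. On a bounded set, both $d(x)$ and the number $\lambda$ of Theorem 1 are bounded. Hence there is an $\varepsilon>0$ such that $t:=\varepsilon d(x)$ is at most $\min\{t_0,d(x)/(2\lambda)\}$ throughout the set. With this $t$, (2) gives (5) and (3) gives (6). Both are trivial when $d(x)=0$. Finally, for $x$ near a given point of $\operatorname{ri}Z$, we have $\bar x\in\operatorname{ri}Z$ with $\rho(\bar x)$ bounded away from zero. Thus (6) gives (c). ∎

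The exponent in (5) and the factor $1/\rho$ in (6) are both optimal.

**Example 1.** Let $K=\mathbb R_+\times\mathbb R$ and $A=\phi+\mathcal N_K$, where
$$\phi(s,y)=\Big(-\frac{|y|^{p+1}}{p+1},\ s\,|y|^p\operatorname{sgn}y\Big).$$
This is the saddle operator of the concave-convex function $s|y|^{p+1}/(p+1)$ on $K$, so it is maximal monotone. Here $Z=\mathbb R_+\times\{0\}$, $\rho(s,0)=s$, and $R=\|\phi\|$ on $K$. For $s>0$ we have $R(s,y)\sim s|y|^p$ as $y\to0$, while $R(0,y)=|y|^{p+1}/(p+1)$.

## 4 Null cones and nondegenerate zeros

We now show that Lipschitzian error bounds on $\operatorname{ri}Z$ are decided by the linearized problem at any one of its points.

**Theorem 3** *The null cone $\mathcal C(z)$ is constant on the relative interior of each face of $Z$. Moreover, the conditions of Theorem 2 hold with $p=1$ if and only if its value on $\operatorname{ri}Z$ is $L$.*

**Proof.** Let $z$ and $z'$ lie in the relative interior of the same face. Choose $\alpha>0$ such that $z+\alpha(z-z')$ and $z'+\alpha(z'-z)$ belong to $Z$, and put $\lambda:=1+1/\alpha$. Let $a\in A(z+v)$ and $a'\in A(z'+v')$, with $v$ and $v'$ arbitrary. Comparison with the two zeros just chosen gives
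$$\alpha\langle a,z-z'\rangle\le\langle a,v\rangle,\qquad \alpha\langle a',z'-z\rangle\le\langle a',v'\rangle .$$
Substituting these into $\langle a'-a,\,z'+v'-z-v\rangle\ge0$, we get
$$\langle a',v-\lambda v'\rangle\le\langle a,\lambda v-v'\rangle.\tag{7}$$

Now let $h\in\mathcal C(z)$. There are $t_k\downarrow0$ and $a_k\in A(z+v_k)$ with $v_k/t_k\to h$ and $a_k/t_k\to0$. Choose positive $\eta_k\to0$ with $\|a_k\|/(t_k\eta_k)\to0$. Applying the resolvent of $A/\eta_k$ to $z'+v_k/\lambda$, we find $v_k'$ with
$$a_k':=\eta_k(v_k/\lambda-v_k')\in A(z'+v_k'),\qquad\|v_k'\|\le\|v_k\| .$$
By (7),
$$\eta_k\lambda\,\|v_k/\lambda-v_k'\|^2\le(\lambda+1)\|a_k\|\,\|v_k\| .$$
Hence $v_k'/t_k\to h/\lambda$ and $a_k'/t_k\to0$. As $\mathcal C(z')$ is a cone, it contains $h$. By symmetry, $\mathcal C(z)=\mathcal C(z')$.

For the second statement, fix $z\in\operatorname{ri}Z$. Clearly $L\subseteq\mathcal C(z)$. A Lipschitzian error bound at $z$ forces $Qh=0$ for each $h\in\mathcal C(z)$, so that $\mathcal C(z)=L$. Conversely, if condition (b) of Theorem 2 fails at $z$ with $p=1$, there are nonzero $v_k\to0$ in $L^\perp$ with $R(z+v_k)=o(\|v_k\|)$. Any limit point of $v_k/\|v_k\|$ is a unit vector in $\mathcal C(z)\cap L^\perp$, so $\mathcal C(z)\neq L$. ∎

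We can now answer the first question of [18] for monotone problems.

**Theorem 4** *Let $x^*$ be a nondegenerate zero of a residual $F$ for $A$. Then the following are equivalent.*

*(a) $\ker F'(x^*)\subseteq\mathcal T_Z(x^*)$.*

*(b) $\operatorname{dist}(x,Z)\le c\|F(x)\|$ near $x^*$.*

*(c) $x^*\in\operatorname{ri}Z$, and a bound of the form (b) holds near every point of $\operatorname{ri}Z$.*

*When these hold, we have on each bounded set*
$$\operatorname{dist}(x,\operatorname{aff}Z)^2\le c\,\min\{\|F(x)\|,\Gamma(x)\}.\tag{8}$$

**Proof.** Since $F$ vanishes on $Z$, we always have $\mathcal T_Z(x^*)\subseteq\ker F'(x^*)$. Thus (a) makes $\mathcal T_Z(x^*)$ a subspace, and so $x^*\in\operatorname{ri}Z$. By Proposition 1(c), $\mathcal C(x^*)=\ker F'(x^*)=L$. Theorems 3 and 2, together with Proposition 1, now give (c) and (8). Trivially, (c) implies (b). If (b) holds and $F'(x^*)h=0$, then $\operatorname{dist}(x^*+th,Z)=o(t)$, which is (a). ∎

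We call (a) the *tangency condition*. It is automatic when $F$ is piecewise affine, because $F$ is then affine near $x^*$ ([18], Proposition 1). The function $F(x)=x^3$ shows that it is not automatic in general.

If $F$ is $C^1$ near $x^*$, the implication (a) $\Rightarrow$ (b) follows from the mean value theorem. With differentiability at $x^*$ alone, it depends on monotonicity, even for piecewise smooth functions with convex zero sets.

**Example 2.** Let
$$F(s,y)=\big(0,\ y-\operatorname{mid}(-s^2,y,s^2)+y^3\big),$$
where mid denotes the median. The zero set is $Z=\mathbb R\times\{0\}$, and $\langle F(x),x-z\rangle\ge0$ for all $x$ and all $z\in Z$. The origin is a nondegenerate zero with $\ker F'(0)=Z$. Yet $\|F(s,y)\|=|y|^3$ for $|y|\le s^2$, so there is no Lipschitzian error bound at any zero.

## 5 The variational inequality problem

Let $K$ be closed and convex, and let $\phi:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian and monotone on $K$. The solutions of VI$(\phi,K)$ are the zeros of $A=\phi+\mathcal N_K$, which is maximal monotone [15]. In this section,
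$$F(x):=x-\Pi_K(x-\phi(x)),\qquad\gamma(x):=\sup_{y\in K}\langle\phi(x),x-y\rangle .$$
The definition of the projection gives
$$F(x)-\phi(x)\in\mathcal N_K(x-F(x)).\tag{9}$$
Hence $R(x-F(x))\le c\|F(x)\|$ on bounded sets. Also, $a\in A(y)$ implies $y=\Pi_K(y-\phi(y)+a)$, and so $\|F(y)\|\le\|a\|$. Since $F$ is locally Lipschitzian, it follows that $F$ is a residual. From (9) and monotonicity, we also have
$$\|F(x)\|^2\le\gamma(x)\quad\text{and}\quad\Gamma(x)\le\gamma(x)\qquad(x\in K).\tag{10}$$

### 5.1 Problems with analytic data

In (8), $\operatorname{aff}Z$ cannot be replaced by $Z$ in general. For example, take $K=\mathbb R$, and let $\phi(x)$ be $e^{-1/x}$ for $x>0$ and zero otherwise. The next theorem gives conditions under which it can.

**Theorem 5** *Let $K$ be a polyhedral set or the positive semidefinite cone in a space of symmetric matrices of dimension $n$. Let $\phi$ be real analytic on the whole space and monotone on $K$. Suppose that VI$(\phi,K)$ has a solution $x^*$ with*
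$$-\phi(x^*)\in\operatorname{ri}\mathcal N_K(x^*)\qquad\text{and}\qquad\operatorname{rank}F'(x^*)=n-\dim Z .$$
*Then, on each bounded set,*
$$\operatorname{dist}(x,Z)\le c\,\|F(x)\|^{1/2},\qquad\text{and}\qquad \operatorname{dist}(x,Z)\le c\,\gamma(x)^{1/2}\ \text{ for } x\in K .$$

**Proof.** The projection $\Pi_K$ is analytic near $x^*-\phi(x^*)$. In the polyhedral case it is affine there ([18], Propositions 1 and 4), and in the semidefinite case the matrix $x^*-\phi(x^*)$ is nonsingular. So $F$ is analytic on an open ball $U$ around $x^*$. It vanishes on $U\cap\operatorname{ri}Z$, and hence on $U\cap\operatorname{aff}Z$. Thus $x^*\in\operatorname{ri}Z$, and the rank assumption is the tangency condition. In view of (8) and (10), it is enough to prove that
$$\operatorname{dist}(x,Z)\le c\,\big(d(x)+\|F(x)\|\big)\tag{11}$$
on bounded sets. All estimates below are meant on bounded sets.

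Let $N:=\mathcal N_K(x^*)$. Then $N\perp L$, and so $N\subseteq\mathcal N_K(x)$ for $x\in K\cap\operatorname{aff}Z$. For $z\in\operatorname{ri}Z$ we have $-\phi(z)\in\mathcal N_K(z)=N$. By analyticity, $\phi(\operatorname{aff}Z)\subseteq\operatorname{span}N$. We claim that
$$\operatorname{dist}(x,K\cap\operatorname{aff}Z)\le c\operatorname{dist}(x,K)\qquad(x\in\operatorname{aff}Z),\tag{12}$$
$$\operatorname{dist}(-\phi(x),N)\le c\,\|F(x)\|\qquad(x\in K\cap\operatorname{aff}Z).\tag{13}$$

*Case (1): $K$ is polyhedral.* Hoffman's lemma [6] bounds the distance to a nonempty polyhedron by a multiple of the violation of its defining inequalities. This gives (12). Choose finitely many $w_j\in K$ such that the vectors $w_j-x^*$ generate $\mathcal T_K(x^*)$. Since $\phi(x)\perp L$, (9) gives
$$\langle-\phi(x),w_j-x^*\rangle=\langle-\phi(x),w_j-x\rangle\le c\,\|F(x)\| .$$
Hoffman's lemma, applied to $N=\{u:\langle u,w_j-x^*\rangle\le0\text{ for all }j\}$, now gives (13).

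*Case (2): $K$ is the semidefinite cone.* In a suitable orthonormal basis, $x^*=\operatorname{diag}(X,0)$ and $\phi(x^*)=\operatorname{diag}(0,S)$, with $X$ and $S$ positive definite. The cone $N$ consists of the matrices $-\operatorname{diag}(0,S')$ with $S'\succeq0$. Since $Z\perp\phi(x^*)$, every $x\in\operatorname{aff}Z$ has the form $\operatorname{diag}(X',0)$. Its eigenvalues are at least $-\operatorname{dist}(x,K)$. Hence $(1-\theta)x+\theta x^*\in K$ for some $\theta\in[0,1]$ with $\theta\le c\operatorname{dist}(x,K)$, proving (12). For (13), $\phi(x)$ has the form $\operatorname{diag}(0,S')$, and $\phi(x)-F(x)\in K$ by (9). Thus $\operatorname{dist}(-\phi(x),N)=\operatorname{dist}(\phi(x),K)\le\|F(x)\|$.

Now let $x\in K\cap\operatorname{aff}Z$. By (13), there is an $a\in A(x)\cap\operatorname{span}N$ with $\|a\|\le c\|F(x)\|$. The set $A(x^*)=\phi(x^*)+N$ contains a closed ball of $\operatorname{span}N$ of some radius $\varepsilon>0$ around the origin. If $a\ne0$, apply Proposition 2 to $(x,a)$ and $(x^*,-\varepsilon a/\|a\|)$. It shows that
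$$(1-\theta)x+\theta x^*\in Z\qquad\text{for }\theta=\frac{\|a\|}{\varepsilon+\|a\|}.$$
So $\operatorname{dist}(x,Z)\le c\|F(x)\|$ on $K\cap\operatorname{aff}Z$.

For an arbitrary $x$, we have $\operatorname{dist}(\bar x,K)\le d(x)+\|F(x)\|$. By (12), $x$ lies within $c(d(x)+\|F(x)\|)$ of $K\cap\operatorname{aff}Z$. Since $F$ is locally Lipschitzian, (11) follows. ∎

Example 1 with $p=1$ satisfies these hypotheses at $x^*=(1,0)$, and $\|F(0,y)\|=y^2/2$. Thus the exponent of $\|F\|$ is optimal already for quadratic maps on a half-plane.

**Remark.** For $\phi(x)=Mx+q$, the rank assumption is automatic. This is clear in the polyhedral case. In the semidefinite case, take $X$ and $S$ diagonal. The derivative $B$ of $\Pi_K$ at $x^*-\phi(x^*)$ keeps the first diagonal block, annihilates the second, and multiplies the remaining entries by numbers in $(0,1)$ [17]. If $F'(x^*)h=0$ and $u:=h-Mh$, then $h=Bu$ and
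$$\langle Bu,(I-B)u\rangle=-\langle h,Mh\rangle\le0 .$$
Hence $u$ is block diagonal, and $x^*+th\in Z$ for all small $t$.

### 5.2 The gap function

We turn to the second question in [18]. The next result says that a linear error bound in terms of $\gamma$ forces differentiability, whatever the shape of $K$.

**Theorem 6** *Let $K$ be a nonempty compact convex set, and let $\phi$ be $C^1$ on $\mathbb R^n$ and monotone on $K$. Consider the following properties of a solution $x^*$.*

*(G) $\operatorname{dist}(x,Z)\le c\,\gamma(x)$ for all $x\in K$ near $x^*$.*

*(D) $\Pi_K$ is affine near $x^*-\phi(x^*)$, and $\ker F'(x^*)\subseteq\mathcal T_Z(x^*)$.*

*If some solution has either property, then every point of $\operatorname{ri}Z$ has both.*

**Proof.** Property (G) passes to nearby solutions, and $\operatorname{ri}Z$ is dense in $Z$. Hence the following three steps suffice.

*Step 1: (G) implies (D) at a point $x^*\in\operatorname{ri}Z$.* Put $M:=\phi'(x^*)$ and
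$$G:=\{y\in K:\langle\phi(x^*),y-x^*\rangle=0\},\qquad E:=\mathcal T_G(x^*),\qquad D:=\mathcal T_K(x^*)\cap\phi(x^*)^\perp .$$
Since $\phi(x^*)\perp L$, we have $L\subseteq E\subseteq D$. The function $\gamma$ is locally Lipschitzian, and Danskin's formula gives
$$\gamma'(x^*;h)=\langle\phi(x^*),h\rangle+\max_{y\in G}\langle Mh,x^*-y\rangle .$$
This is zero if $h\in D$ and $Mh\in E^*$. As in the theory of weak sharp minima [3], we apply (G) along points $x^*+t_kh_k\in K$ with $h_k\to h$, and obtain
$$h\in D,\quad Mh\in E^*\quad\Longrightarrow\quad h\in L.\tag{14}$$

We claim that $MD\perp L$. Let $l\in L$ and $h\in D$. For small $t$, we have $-\phi(x^*+tl)\in\mathcal N_K(x^*)$. Hence $\langle\phi(x^*+tl),l\rangle=0$, and $\langle\phi(x^*+tl),h\rangle$ has a local minimum at $t=0$. Differentiating, we get $\langle Ml,l\rangle=\langle Ml,h\rangle=0$. By monotonicity and the continuity of $\phi'$, the matrix $M$ is positive semidefinite on $\operatorname{span}(K-K)$. Therefore $\langle Mh,l\rangle=-\langle Ml,h\rangle=0$, proving the claim.

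Write $E=L+E_0$ with $E_0:=E\cap L^\perp$. By the claim, (14) remains true with $E_0^*$ in place of $E^*$. Fix $h\in D$. For $\eta>0$, the strongly monotone complementarity problem on $E_0$ with the map $e\mapsto(M+\eta I)e+Mh$ has a solution $e_\eta$. In particular,
$$e_\eta\in E_0,\qquad (M+\eta I)e_\eta+Mh\in E_0^* .$$
If $e_\eta$ were unbounded as $\eta\downarrow0$, normalization would give a unit vector $e\in E_0$ with $Me\in E_0^*$, contrary to (14). So there is a limit point $e\in E_0$, and $M(h+e)\in E_0^*$. By (14), $h+e\in L$, whence $-h\in E$. We have shown that $-D\subseteq E\subseteq D$. Thus $D=E$ is a subspace.

It follows that $x^*\in\operatorname{ri}G$ and $\operatorname{span}(G-G)=D$. The tangent cone to $N:=\mathcal N_K(x^*)$ at $-\phi(x^*)$ is the polar of $D$, that is, $D^\perp$. So $-\phi(x^*)\in\operatorname{ri}N$ and $\operatorname{span}N=D^\perp$. Let $B$ be the orthogonal projection onto $D$. Since $\mathcal N_K=N$ on $\operatorname{ri}G$, there is an $\varepsilon>0$ with
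$$\Pi_K(x^*-\phi(x^*)+u)=x^*+Bu\qquad(\|u\|\le\varepsilon).\tag{15}$$
Hence $F'(x^*)=(I-B)+BM$. Its kernel consists of the $h\in D$ with $Mh\perp D$, and these lie in $L$ by (14).

*Step 2: (D) implies (G) at the same point.* By Theorem 4, $x^*\in\operatorname{ri}Z$ and $\operatorname{dist}(x,Z)\le c\|F(x)\|$ near $x^*$. Write $\Pi_K$ as in (15), for some matrix $B$. For small $u$,
$$y:=x^*+Bu\in K,\qquad w:=-\phi(x^*)+(I-B)u\in\mathcal N_K(y).$$
The point $y$ can be moved within $K$ in every direction of the range of $B$, so $w$ is orthogonal to that range. Thus $B^t(I-B)=0$, and $B$ is an orthogonal projection.

Let $x\in K$, and write $\Delta x:=x-x^*$ and $\Delta\phi:=\phi(x)-\phi(x^*)$. Then
$$\gamma(x)\ge\langle\phi(x)+w,x-y\rangle=\langle\Delta\phi,\Delta x\rangle+\langle u,(I-B)\Delta x-B\Delta\phi\rangle .$$
The first term on the right is nonnegative. Maximizing over $\|u\|\le\varepsilon$ and using orthogonality, we get
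$$\gamma(x)\ge\varepsilon\,\|(I-B)\Delta x+B\Delta\phi\| .$$
Near $x^*$ the right side equals $\varepsilon\|F(x)\|$, which proves (G).

*Step 3: (D) at $x^*$ implies (D) at every $z\in\operatorname{ri}Z$.* Let $W$ be the range of $B$. By Step 2, $K-x^*$ contains a neighborhood of the origin in $W$, and $A(x^*)$ contains one in $W^\perp$. Since $A(x^*)\perp L$, we have $W^\perp\perp L$. Write $z=\theta x^*+(1-\theta)z'$ with $z'\in Z$ and $0<\theta\le1$.

By convexity, $K-z$ contains a neighborhood of the origin in $W$. Applying Proposition 2 to $(z',0)$ and $(x^*,a)$ for small $a\in W^\perp$, we see that $A(z)=\phi(z)+\mathcal N_K(z)$ contains a neighborhood of the origin in $W^\perp$. As $\mathcal N_K$ is constant near $z$ on $z+W$, (15) holds at $z$ with a smaller $\varepsilon$. Thus $F$ is differentiable at $z$. Theorem 4, applied at $x^*$, gives a Lipschitzian error bound at $z$. Applied at $z$, it then gives the tangency condition there. ∎

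When $K$ is a polytope and $\phi$ is affine, (D) says exactly that $x^*$ is a nondegenerate solution ([18], Propositions 1 and 4). Theorem 6 then reduces to a local form of the equivalence in [4].

## 6 Linear convergence of fixed point iterations

A map $T$ is *averaged* if $T=(1-\alpha)I+\alpha S$, with $S$ nonexpansive and $0<\alpha<1$. The proximal point and Douglas–Rachford methods iterate such maps. In this section, $T:\mathbb R^n\to\mathbb R^n$ is averaged and has a fixed point, and $A=F=I-T$. This operator is maximal monotone. Every orbit $T^ku$ converges to a point $T^\infty u\in Z$, and for some $\beta>0$,
$$\|Tx-z\|^2\le\|x-z\|^2-\beta\|F(x)\|^2\qquad(z\in Z);\tag{16}$$
see [2].

Our first result extends Ostrowski's theorem [12] to nonisolated fixed points of averaged maps. For the alternating direction method in semidefinite programming, linear convergence to a strictly complementary limit was proved by Kang, Jiang and Yang [8].

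**Theorem 7** *Let $x^*\in\operatorname{ri}Z$ be a nondegenerate zero of $F=I-T$. Then*
$$F(x)=F'(x^*)(x-x^*)+o(\operatorname{dist}(x,Z))\qquad\text{as }x\to x^*.\tag{17}$$
*If the tangency condition holds at $x^*$, then the spectral radius $\sigma$ of $QT'(x^*)Q$ is less than one, and every orbit $x_k\to x^*$ satisfies $\limsup\|x_k-x^*\|^{1/k}\le\sigma$.*

**Proof.** Write $x=\bar x+v$. For $x$ near $x^*$, we have $\bar x\in\operatorname{ri}Z$ and $\rho(\bar x)\ge\rho(x^*)/2$. Put $w:=F(\bar x+v)-F(x^*+v)$. Since $T$ is nonexpansive, $\|\bar x-x^*-w\|\le\|\bar x-x^*\|$. Using (1) at both $\bar x$ and $x^*$, and the fact that $F$ is $2$-Lipschitzian, we get
$$\|w\|^2\le2\langle w,\bar x-x^*\rangle\le2\|Pw\|\,\|\bar x-x^*\|\le\frac{12\,\|\bar x-x^*\|}{\rho(x^*)}\,\|v\|^2 .$$
Hence $F(x)=F'(x^*)v+o(\|v\|)$. This is (17), because $F'(x^*)$ vanishes on $L$.

Under the tangency condition, $\ker F'(x^*)=L$. Linearizing (16) at $x^*$ gives $\|T'(x^*)v\|<\|v\|$ for $v\notin L$, so $\sigma<1$. By (17), the vectors $v_k:=Q(x_k-x^*)$ satisfy
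$$v_{k+1}=QT'(x^*)Q\,v_k+o(\|v_k\|).$$
Therefore $\limsup\|v_k\|^{1/k}\le\sigma$. Finally, for large $k$, (16) gives $\|x^*-\bar x_k\|\le\|v_k\|$, and so $\|x_k-x^*\|\le2\|v_k\|$. ∎

Theorem 7 makes an assumption about the limit of the orbit. An error bound at some other fixed point does not by itself give linear convergence. For $T(x)=x-\tfrac14\min\{(x^+)^2,1\}$, the bound holds at every negative number, but orbits starting in $(0,1)$ converge like $1/k$. Theorem 2 shows that restarts remove this defect.

Let $u_1,u_2,\ldots$ be independent standard Gaussian vectors. For $m=2,3,\ldots$, *stage $m$* computes
$$y_m:=\frac1m\sum_{j=1}^mT^mu_j$$
and iterates $T$ from $y_m$. We pass to the next stage at the first $k$ for which $\|F(T^ky_m)\|>m(1-1/m)^k$.

**Theorem 8** *Suppose that $I-T$ has a Lipschitzian error bound at some fixed point. Then, almost surely, some stage never ends, and its iterates converge R-linearly to a fixed point.*

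**Proof.** The map $T^\infty$ is a nonexpansive retraction onto $Z$. Put $z:=\mathbb E\,T^\infty u_1\in Z$. If $z\notin\operatorname{ri}Z$, some affine function $\ell$ with $\ell(z)=0$ is nonnegative and not identically zero on $Z$. Then $\ell\circ T^\infty$ is continuous, nonnegative and somewhere positive, but has Gaussian mean zero. This is impossible, so $z\in\operatorname{ri}Z$.

The functions $e_k(u):=\|T^ku-T^\infty u\|$ decrease to zero, and $e_0$ is integrable. By the strong law of large numbers, almost surely $\limsup_m\|y_m-z\|\le\mathbb E\,e_k(u_1)$ for every $k$. Hence $y_m\to z$ almost surely.

By Theorem 2, a Lipschitzian error bound holds on a ball around $z$, whose radius we take to be at most one. By (16), this ball is invariant under $T$, and on it $\operatorname{dist}(Tx,Z)\le\tau\operatorname{dist}(x,Z)$ for some $\tau\in(0,1)$. For all large $m$ and all $k$, we therefore have
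$$\|F(T^ky_m)\|\le2\tau^k\le m(1-1/m)^k .$$
So some stage never ends. In such a stage the step lengths are bounded by a geometric sequence, and the result follows. ∎

For example, by the Remark in Section 5.1, Theorem 8 applies to the proximal point method for every monotone semidefinite linear complementarity problem that has a strictly complementary solution.

## 7 Miscellaneous remarks

The constants in Theorem 1 do not depend on the dimension, and the proofs of Theorems 1 and 2 use no compactness. Both theorems remain valid in a Hilbert space, provided that $L$ and $\operatorname{aff}Z$ are replaced by their closures and $Z$ has nonempty interior in its closed affine hull.

Theorem 1 compares the growth functions $m_z$ themselves. It therefore transfers logarithmic and other non-Hölderian error bounds as well, up to constant factors in the argument and in the value.

Theorem 6 is local and requires $K$ to be compact, so it does not contain the global bound of [4] for polyhedral sets. We do not know for which nonlinear problems the linear bound (G) extends to the relative boundary of the solution set.
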